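# Narrow Mamba Stalls on an Exact Plateau for Θ(d⁴) Gradient Steps in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2025) proved that gradient descent from a standard Gaussian initialization trains a one-layer Mamba for $d$-dimensional in-context linear regression in $\tilde O(d^2)$ iterations. They require state dimension $d_h=\tilde\Omega(d^2)$, although $d_h=d$ suffices to represent the solution. We determine how far the state can be reduced, keeping their model, initialization and learning rates. Their rate persists for $d_h\ge(2+\xi)d$, for every fixed $\xi>0$, and it fails below $2d$. When $d_h/d\to\rho\in[1,2)$, training stalls with exactly a fraction $(1-\rho/2)^2$ of the achievable loss reduction unrealized, however long the prompts are. Leaving this plateau takes $\Omega(d^4)$ iterations. We also prove the matching upper bound: $O(d^4)$ iterations bring the fraction below any fixed constant, even at $d_h=d$. The proof shows that both selection matrices quickly lose effective rank, and that the rest of training is a slow rotation of their kernels.

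## 1 Introduction

Mamba (Gu and Dao, 2024) compresses its context into a recurrent state, whose dimension $d_h$ sets the memory cost of inference. It is therefore natural to ask how large the state must be for in-context learning (ICL) to emerge during training.

Jiang et al. (2025) gave a training guarantee for in-context linear regression. They showed that a randomly initialized selective layer converges exponentially fast to a predictor with loss $O(d^2/N)$ on prompts of length $N$. Their analysis needs $d_h=\tilde\Omega(d^2)$. Their experiments with $d=4$ succeed already at $d_h=6$, and the limiting predictor can be represented with $d_h=d$. This suggests that the width requirement might be removable at no cost.

We show that most of it can be removed, but that the last factor of two in the state costs a factor of nearly $d^2$ in training time. Our contributions are as follows.

- **An exact plateau.** For $d_h/d\to\rho\in[1,2)$, the relative excess loss stays at $(1-\rho/2)^2$ for $\Omega(d^4)$ iterations. This happens for the fixed ICL task, with probability tending to one over the initialization.
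- **A matching upper bound.** In the same range, $O(d^4)$ iterations reach any fixed relative excess loss. The usual imbalance and margin conditions for linear networks both fail there.
- **The threshold.** Above $2d$, a known imbalance argument recovers the rate of Jiang et al. The constant $2$ is therefore sharp.

## 2 Related Work

**In-Context Learning.** Linear regression is a standard test case for ICL in attention models (Ahn et al., 2023; Zhang et al., 2024). For gated recurrences, Li et al. (2025) study the optimization landscape and Oh et al. (2025) study the pretraining of Mamba on single-index tasks. Arda et al. (2026) prove lower bounds on the state that selective models need. Those bounds concern representation. In our setting the model can represent the solution, and the obstruction lies in training.

**Training Dynamics of Linear Networks.** As Jiang et al. note, their objective is that of a two-layer linear network with ill-conditioned inputs. Convergence is known for nearly balanced initializations with a margin (Arora et al., 2019) and for wide networks (Du and Hu, 2019).

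The closest works use the *imbalance* between the layers, which gradient flow conserves (Du et al., 2018). Min et al. (2021) prove exponential convergence given sufficient imbalance or sufficient margin, and Xu et al. (2025) treat discrete steps. Zhang and Peyré (2026) also derive global rates from conserved spectral data. Our Proposition 4.1 adapts the argument of Min et al. and Xu et al. Below width $2d$, their effective imbalance and their margin are both zero at initialization.

Exact solutions are available for isotropic imbalance (Tarmoun et al., 2021; Kunin et al., 2024; Dominé et al., 2024), which a Gaussian initialization does not provide. Martin et al. (2026) find two time scales in high dimension for *small* initialization, and Shamir (2019) proves slow convergence caused by depth. Our slowdown occurs at depth two and is caused by a large initialization at moderate width.

## 3 Problem Setup

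We use the setting of Jiang et al. (2025) and write $m=d_h$.

**Data Model.** The vectors $w,x_1,\dots,x_N,x_q$ are independent $\mathcal N(0,I_d)$, and $y_l=w^\top x_l$, $y_q=w^\top x_q$. The tokens are $e_l=(x_l^\top,y_l)^\top$, followed by $e_q=(x_q^\top,0)^\top$.

**Mamba Model.** The state matrix is $-I_m$ and the time step is $(\ln2)/N$. With $\alpha=2^{-1/N}$, the state of the label channel obeys
$$z_l=\alpha z_{l-1}+(1-\alpha)y_lW_Be_l,\qquad z_0=0 .$$
The selection matrices are $W_B,W_C\in\mathbb R^{m\times(d+1)}$. The selection biases start at zero and remain there (Jiang et al., Lemma 5.1), so we omit them.

**Linear Regression Prediction.** Write $W_B=[B\ \,b]$, and let $C$ consist of the first $d$ columns of $W_C$. With $a_l=(1-\alpha)\alpha^{N+1-l}$, the prediction is
$$\hat y_q=x_q^\top C^\top\sum_{l=1}^Na_ly_l(Bx_l+y_lb).$$

**Training Algorithm.** Gradient descent with learning rate $\eta$ is run on $\mathcal L=\frac12\mathbb E(\hat y_q-y_q)^2$. By Appendix A.1,
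$$\mathcal L=\mathcal L_*+\frac{\beta_1}2\|C^\top B-\beta I\|_F^2+\frac{\beta_2}2|C^\top b|^2,\qquad \beta=\frac{\beta_3}{\beta_1},\quad \mathcal L_*=\frac d2\Big(1-\frac{\beta_3^2}{\beta_1}\Big).\tag{1}$$
For $N\ge d$ and large $d$, the coefficients satisfy
$$\tfrac15\le\beta_1\le\tfrac23,\qquad \beta_2=(\tfrac14+o(1))d^2,\qquad\beta_3=\tfrac12-o(1).\tag{2}$$
The zero predictor has loss $d/2$. We measure progress by the *relative excess loss* after $t$ steps,
$$\mathcal R_t=\frac{\mathcal L_t-\mathcal L_*}{d/2-\mathcal L_*}.$$

## 4 Main Results

**Assumption 4.1.** (1) The entries of $W_B,W_C$ are initialized independently from $\mathcal N(0,1)$. (2) $0<\eta\le1/(2d^2m)$. (3) $N\ge d$. (4) $m\ge d$.

Conditions (1)–(3) include all initializations, learning rates and prompt lengths allowed by the explicit assumptions in Appendix C of Jiang et al. Condition (4) is needed for representation, since the rank of $C^\top B$ forces $\mathcal R_t\ge1-m/d$.

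The parameters $m,N,\eta$ may depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 4.1.** *Under Assumption 4.1, suppose $m/d\to\rho\in[1,2)$, and fix $\varepsilon>0$. There are positive constants $c_\varepsilon,K_\varepsilon$, depending only on $\varepsilon$ and $\rho$, such that with high probability $\mathcal R_t$ is nonincreasing and the following hold.*

*(a) Plateau: $\big|\mathcal R_t-(1-\rho/2)^2\big|\le\varepsilon$ whenever $13\le\eta t\le c_\varepsilon d$.*

*(b) Escape: $\mathcal R_t\le\varepsilon$ whenever $\eta t\ge K_\varepsilon d$.*

*(c) Iteration complexity: if $\varepsilon<(1-\rho/2)^2$, the first $t$ with $\mathcal R_t\le\varepsilon$ is $\Theta(d/\eta)$. This is $\Omega(d^4)$ for every admissible $\eta$, and $\Theta(d^4)$ for $\eta=\Theta(d^{-2}m^{-1})$.*

**Proposition 4.1.** *For every $\xi>0$ there is $c>0$ with the following property. Under Assumption 4.1, if $m\ge(2+\xi)d$ and $\eta\le c/(d^2m)$, then with high probability $\mathcal R_t\le O(d^2m)\,e^{-c\eta mt}$ for all $t$.*

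In Proposition 4.1 we have $C^\top B\to\beta I$ and $C^\top b\to0$, which is the limit described by Jiang et al. For a small fixed $\varepsilon$ and $\eta=c/(d^2m)$, the picture is as follows.

| State dimension | Iterations until $\mathcal R_t\le\varepsilon$ | Reference |
|---|---|---|
| $\tilde\Omega(d^2)$ | $\tilde O(d^2)$ | Jiang et al. |
| at least $(2+\xi)d$ | $O(d^2\log m)$ | Proposition 4.1 |
| $\rho d$, with $1\le\rho<2$ | $\Theta(d^4)$ | Theorem 4.1 |
| $\rho d$, with $\rho<1$ | never | rank constraint |

**Effect of Prompt Length.** On the plateau, $\mathcal L_t\ge((1-\rho/2)^2-\varepsilon)\,d/2$ for every $N$. At $m=d$, the loss is thus at least about a quarter of that of the zero predictor, even when $\mathcal L_*$ is negligible.

**Effect of Learning Rate.** In terms of the training time $\eta t$, the two regimes need $\tilde O(1/d)$ and $\Theta(d)$ when $m=\Theta(d)$. The gap therefore persists for arbitrarily small $\eta$. At initialization the Hessian of (1) has an eigenvalue at least $\beta_2|b|^2\approx d^2m/4$. So the largest admissible $\eta$ is within a constant factor of the classical stability limit $2/\lambda_{\max}$.

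**Compare with Linearized Training.** For $\rho>1$, the initial $C$ has smallest singular value of order $\sqrt d$. The model linearized at initialization then converges in time $\tilde O(1/d)$. Theorem 4.1 shows that this prediction is wrong throughout $1<\rho<2$.

## 5 Proof Sketch

This section states the key lemmas. Appendix B derives the results from them, and Appendix C proves them.

**Rescaling.** Divide $B,b,C$ by $\sqrt\beta$ and keep their names. Their initial entries now have variance $v=1/\beta\in[2/5,2]$. Put
$$P=C^\top B,\qquad E=P-I,\qquad r=C^\top b,\qquad \kappa=\beta_2/\beta_1=\Theta(d^2).$$
Training becomes gradient descent with step $h=\eta\beta_3$ on
$$f=\tfrac12\|E\|_F^2+\tfrac\kappa2|r|^2=\tfrac d2\mathcal R,$$
$$\nabla_Bf=CE,\qquad\nabla_bf=\kappa Cr,\qquad\nabla_Cf=BE^\top+\kappa br^\top .$$

**Conventions.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\nabla f\|$ for the Euclidean norm of the full gradient. The letter $K$ denotes constants depending only on $\rho$. All $o(\cdot)$ terms are in probability and uniform in $t$. The lemmas of this section assume the hypotheses of Theorem 4.1.

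**Technical Challenges.** The initial product $P$ is far larger than its target. In shrinking it, training destroys the good conditioning of both factors. We must identify what is lost, show that it is regained slowly, and rule out a long stay near saddle points. The stiff column $b$ complicates each step.

### 5.1 Kernel Pair

Let $Q=B_0B_0^\top-C_0C_0^\top$. Let $\Pi_+$ project onto its positive eigenspace, put $\Pi_-=I-\Pi_+$, and let $p_\pm$ be their ranks. Both ranks are about $\rho d/2$, which is less than $d$. Define
$$U_t=\text{the orthogonal projection onto }\ker(\Pi_+B_t),\qquad V_t=\text{the orthogonal projection onto }\ker(\Pi_-C_t).$$
The columns of $B_tU_t$ lie in the range of $\Pi_-$, and those of $C_tV_t$ lie in the range of $\Pi_+$. Hence $V_tP_tU_t=0$, so $V_tE_tU_t=-V_tU_t$ and
$$\mathcal R_t\ge\|V_tU_t\|_F^2/d\quad\text{for all }t.\tag{3}$$

This bound is tight at most times. Call $t$ *regular* if $ht\ge1$ and $\|\nabla f_t\|^2\le d$. Call it *irregular* if $ht\ge1$ and $\|\nabla f_t\|^2>d$.

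**Lemma 5.1 (Residual).** *With high probability there are at most $4/h$ irregular times. At regular times,*
$$\|E_t+V_tU_t\|_F^2=o(d),\qquad\kappa|r_t|^2=o(d),\qquad\mathcal R_t=\|V_tU_t\|_F^2/d+o(1).$$

### 5.2 Kernel Freezing

The kernels form while the target is still negligible, so they are placed independently at random. Moving them requires travelling a distance of order $d$, with only $O(d)$ loss left to spend. This takes time of order $d$.

**Lemma 5.2 (Freezing).** *For every $\delta>0$ there are $c>0$ and random projections $U',V'$ with these properties. Given $Q$, they are independent and uniformly distributed, with ranks $d-p_+$ and $d-p_-$. With high probability,*
$$\|U_t-U'\|_F^2+\|V_t-V'\|_F^2\le\delta d\quad\text{whenever }1\le ht\le cd .$$

Two independent subspaces of relative dimension $1-\rho/2$ have normalized overlap $(1-\rho/2)^2$. This is the height of the plateau.

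### 5.3 Log-determinant Escape

At a saddle point, $B$ and $C$ have a common null vector. To measure the distance from such points, fix $\ell\ge1$ and put
$$\Gamma_t=\frac{B_t^\top B_t+C_t^\top C_t}d,\qquad\Phi_t=\frac1d\log\det(\Gamma_t+e^{-\ell}I),\qquad t_1=\lceil1/h\rceil .$$

**Lemma 5.3 (Starting Value).** *For every $\delta>0$ there is $\gamma\in(0,1)$ such that, with high probability, $\Gamma_{t_1}$ has at most $\delta d$ eigenvalues below $\gamma$.*

**Lemma 5.4 (Drift).** *Fix $\ell\ge1$. With high probability $\Phi_t\le4$ for all $t$, and the steps taken at irregular times lower $\Phi$ by $o(1)$ in total. At regular times,*
$$\Phi_{t+1}-\Phi_t\ge\frac hd\left[\frac19\Big(\mathcal R_t-\frac{4-\Phi_t}\ell\Big)_+-K\sqrt\ell\,\|\nabla f_t\|-o(1)\right],\tag{4}$$
*where $K$ does not depend on $\ell$.*

A loss that stayed large would thus push the bounded quantity $\Phi$ upward for too long. It matters that the adverse term in (4) grows only like $\sqrt\ell$.

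## 6 Conclusion

For the Mamba training problem of Jiang et al., state dimension $d$ suffices for learning to any fixed relative accuracy, and $2d$ is the threshold for learning quickly. Between the two, the loss rests on a plateau of relative height $(1-\rho/2)^2$ for a training time of order $d$.

**Limitations.** We treat one layer with fixed gates, the population loss and unit-variance initialization. Learning rates beyond Assumption 4.1, other optimizers and the boundary case $\rho=2$ are not covered. Theorem 4.1(b) concerns fixed $\varepsilon$, and we have not optimized $K_\varepsilon$.

# Appendix

## A Basic Calculations

### A.1 Loss

Let $\bar x=\sum a_ly_lx_l$ and $\bar y=\sum a_ly_l^2$. In the original variables, averaging over $x_q$ gives
$$\mathcal L=\tfrac12\mathbb E|C^\top B\bar x+\bar y\,C^\top b-w|^2 .$$
Put $S_1=\sum a_l=\alpha/2$ and $S_2=\sum a_l^2\le(1-\alpha)S_1\le(\ln2)/(2N)$.

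Given $w$, the vector $y_lx_l$ has mean $w$ and covariance $|w|^2I+ww^\top$. The scalar $y_l^2$ has mean $|w|^2$ and variance $2|w|^4$. Hence $\mathbb E\bar x\bar x^\top=\beta_1I$, $\mathbb E\bar y^2=\beta_2$ and $\mathbb E\bar xw^\top=\beta_3I$, where
$$\beta_1=S_1^2+(d+1)S_2,\qquad\beta_2=d(d+2)(S_1^2+2S_2),\qquad\beta_3=S_1 .$$
The terms $\bar y\bar x$ and $\bar yw$ are odd in $w$, so they have mean zero. This proves (1) and (2).

Jiang et al. use $d^2$ in place of $\mathbb E y_i^2y_j^2=d(d+2)$ for $i\ne j$. This changes $\beta_2$ only by a factor $1+O(1/d)$.

### A.2 Matrix Facts

We use four published facts.

**(F1)** (Davidson and Szarek, 2001.) For a $k\times j$ standard Gaussian matrix with $k\ge j$, all singular values lie within $\sqrt j+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$.

**(F2)** (Wachter, 1980; Collins, 2005.) Let $\Pi,\Pi'$ be independent orthogonal projections in $\mathbb R^k$, one of them uniformly distributed. Suppose their ranks divided by $k$ tend to $a,a'\in(0,1)$. Then the spectral distribution of $\Pi'\Pi\Pi'$ converges in probability to
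$$(1-\min(a,a'))\delta_0+(a+a'-1)_+\delta_1+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\mathbf 1_{[x_-,x_+]}\,dx,$$
where $x_\pm=a+a'-2aa'\pm2\sqrt{aa'(1-a)(1-a')}$. This law has mean $aa'$.

**(F3)** (Halmos, 1969.) For orthogonal projections $U,V$, the eigenvalues of $2I-U-V$ below $1$ are the numbers $1-s$, where $s$ runs over the nonzero singular values of $VU$, with multiplicity.

**(F4)** (Ostrowski; see Horn and Johnson, 2013, Section 4.5.) If $S\succ0$ and $M$ is symmetric, then $\lambda_i(S^{1/2}MS^{1/2})=\theta_i\lambda_i(M)$ for some $\theta_i\ge\lambda_{\min}(S)$.

We also need an elementary inequality. Let $D=XX^\top-YY^\top$ have positive and negative parts $D_+,D_-\succeq0$. Then $XX^\top-D_+=YY^\top-D_-$. The inner product of the two sides is at most $\langle XX^\top,YY^\top\rangle$, because $\langle D_+,D_-\rangle=0$ and the other terms are nonpositive. Thus
$$\|XX^\top-D_+\|_F=\|YY^\top-D_-\|_F\le\|Y^\top X\|_F.\tag{5}$$

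### A.3 Training Dynamics

From now on we use the rescaled variables. Put $n=vm$, $W=[B\ \,b]$ and $D_t=W_tW_t^\top-C_tC_t^\top$. Assumption 4.1 gives
$$h\kappa n=\eta\beta_2m\le\tfrac18+o(1),\qquad h\le d^{-3}.$$

At initialization, $|r_0|^2$ is distributed as $v|b_0|^2\chi_d^2$, and $\mathbb E\|E_0\|_F^2=O(d^2m)$. With (F1), this shows that with high probability
$$\|W_0\|^2,\|C_0\|^2\le4.01n,\qquad|b_0|^2\le1.01n,\qquad2f_0\le1.01\kappa vdn.\tag{6}$$
In particular $2hf_0\le0.13n$. We work on this event.

Let $s_1,\dots,s_d$ be the singular values of $F=[E\ \ \sqrt\kappa r]$, with singular vectors $u_i,u_i'$. Put $\tilde W=[B\ \ \sqrt\kappa b]$. Then
$$\nabla_Cf=\tilde WF^\top,\qquad\|\nabla_Wf\|_F\ge\|CF\|_F,\qquad C^\top\tilde W=F+[I\ \,0].$$
The last identity gives $|Cu_i|\,|\tilde Wu_i'|\ge s_i-1$. Therefore
$$\|\nabla f\|^2\ge\sum_is_i^2\big(|Cu_i|^2+|\tilde Wu_i'|^2\big)\ge2\sum_is_i^3-4f.\tag{7}$$

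**Lemma A.1 (Stability).** *Under Assumption 4.1 and (6), for large $d$ and all $t$:*

1. *$\|B_t\|^2,\|C_t\|^2\le4.25n$, and $|b_t|$ is nonincreasing;*
2. *$f_{t+1}\le f_t-\frac h2\|\nabla f_t\|^2$;*
3. *$\mathcal R_t\le4\max\{1,(ht)^{-2}\}$;*
4. *$\|D_t-D_0\|_*\le2hf_0$.*

*Proof.* Let $\Omega$ be the convex set where $\|B\|^2,\|C\|^2\le4.3n$ and $|b|^2\le1.01n$. On $\Omega$ the Hessian of $f$ has norm at most
$$\|B\|^2+\|C\|^2+\|E\|+\kappa\big(|b|^2+\|C\|^2+|b|\|C\|\big)\le13n+1+7.4\kappa n\le1/h .$$
One step of training reads
$$B^+=(I-hCC^\top)B+hC,\qquad b^+=(I-h\kappa CC^\top)b,\qquad C^+=(I-hBB^\top-h\kappa bb^\top)C+hB .$$
On $\Omega$ the three matrices in parentheses lie between $0$ and $I$. So $|b|$ does not increase, and $\max(\|B\|,\|C\|)$ grows by a factor of at most $1+h$.

Assume item 1 up to time $t$. Then all iterates up to time $t+1$ lie in $\Omega$, and item 2 holds for the steps between them. We derive the other items at time $t+1$.

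For item 3, the power mean inequality gives $\sum s_i^3\ge d\mathcal R^{3/2}$. So (7) yields $\|\nabla f\|^2\ge d\mathcal R^{3/2}$ whenever $\mathcal R\ge4$. In that case $\mathcal R^+\le\mathcal R-h\mathcal R^{3/2}$. By convexity, $\mathcal R^{-1/2}$ then increases by at least $h/2$. This proves item 3.

For item 4, the first-order terms cancel, leaving
$$D^+-D=h^2\big(\nabla_Wf\,\nabla_Wf^\top-\nabla_Cf\,\nabla_Cf^\top\big).$$
This has nuclear norm at most $h^2\|\nabla f\|^2$. Now sum, using item 2.

It remains to prove item 1 at time $t+1$. If $h(t+1)\le1/100$, the squared norms are at most $4.01e^{0.02}n<4.25n$. Otherwise item 3 gives $\|C^\top W\|_F\le\sqrt{2f}+\sqrt d=O(\sqrt d)$. Then (5) and item 4 give
$$\|W\|^2,\|C\|^2\le\|D_{t+1}\|+O(\sqrt d)\le4.14n+O(\sqrt d)\le4.25n.\qquad\blacksquare$$

### A.4 Small Eigenvalues

In this subsection and in Appendix C, $m/d\to\rho\in[1,2)$. Thus $\|B_t\|^2,\|C_t\|^2\le17d$. Put $Q_t=B_tB_t^\top-C_tC_t^\top$. Since $Q_t=D_t-b_tb_t^\top$, Lemma A.1 gives
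$$\|Q_t-Q\|_*\le Kd.\tag{8}$$

**Lemma A.2.** *We have $p_\pm=\rho d/2+o(d)$. Uniformly in $t$ and $x\ge0$, the restriction of $\Pi_+B_tB_t^\top\Pi_+$ to the range of $\Pi_+$ has at most $(Kx+o(1))d$ eigenvalues in $[0,xd]$. The same holds for $\Pi_-C_tC_t^\top\Pi_-$ on the range of $\Pi_-$.*

*Proof.* Write $[B_0\ C_0]=S^{1/2}O$ with $S=B_0B_0^\top+C_0C_0^\top$. Then $O$ has orthonormal rows, and its row space is uniformly distributed in $\mathbb R^{2d}$. With $\Pi=\operatorname{diag}(I_d,0)$,
$$Q=S^{1/2}(2O\Pi O^\top-I)S^{1/2}.$$
Apply (F2) with $a=1/2$ and $a'=\rho/2$. The limiting spectrum of $2O\Pi O^\top-I$ is symmetric about zero and has a bounded density near zero. Since $\rho<2$, (F1) gives $\lambda_{\min}(S)\ge d/K$.

By (F4), $p_\pm=m/2+o(d)$, and $Q$ has at most $(Kx+o(1))d$ eigenvalues in $[-xd,xd]$. The error is uniform in $x$, because the limiting distribution function is continuous near zero and the bound is trivial for large $x$.

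Finally, $\Pi_+B_tB_t^\top\Pi_+\succeq\Pi_+Q_t\Pi_+$ and $\Pi_-C_tC_t^\top\Pi_-\succeq-\Pi_-Q_t\Pi_-$. By (8), $Q_t-Q$ is the sum of a symmetric matrix of norm at most $\sqrt d$ and one of rank at most $K\sqrt d$. Weyl's inequalities finish the proof. ∎

We record the consequences for $U=U_t$. Those for $V_t$ are symmetric. Taking $x=0$ gives $\operatorname{tr}U=d-p_++o(d)$.

For $x>0$, let $U^x$ be the spectral projection of $B^\top\Pi_+B$ for the interval $[0,xd]$. Then $U^x-U$ is a projection, and
$$\operatorname{rank}(U^x-U)\le(Kx+o(1))d,\qquad B^\top\Pi_+B\succeq xd\,(I-U^x).\tag{9}$$
Hence every matrix $Y$ with $d$ rows satisfies
$$\|(I-U)Y\|_F^2\le\frac{\|\Pi_+BY\|_F^2}{xd}+\|(U^x-U)Y\|_F^2.\tag{10}$$

## B Proof of Theorem 4.1 and Proposition 4.1

Monotonicity of $\mathcal R_t$ is part of Lemma A.1.

**Part (a).** Take $U',V'$ from Lemma 5.2. By (F2) and Lemma A.2, $\|V'U'\|_F^2/d\to(1-\rho/2)^2$. For $1\le ht\le cd$,
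$$\big|\|V_tU_t\|_F-\|V'U'\|_F\big|\le2\sqrt{\delta d}.$$
Choose $\delta$ so small that $\|V_tU_t\|_F^2/d$ is within $\varepsilon/2$ of $(1-\rho/2)^2$ throughout this window. The lower bound then follows from (3).

By Lemma 5.1 there is a regular time with $ht\le6$, and at that time $\mathcal R_t\le(1-\rho/2)^2+\varepsilon$. Monotonicity extends this upper bound to all later times. Finally, $13\le\eta t\le cd$ implies $6\le ht\le cd$, by (2).

**Part (b).** Fix $\delta\in(0,1/2)$ and take $\gamma$ from Lemma 5.3. Define
$$L_0=\frac{1+\log(1/\gamma)}\delta,\qquad L_j=\delta^{-2j}L_0,\qquad I_j=\{t:1\le ht<L_jd\},$$
for $0\le j\le J=\lceil\delta^{-2}\rceil$. With high probability, Lemma 5.4 holds simultaneously for the finitely many values $\ell=L_j$.

By Lemma A.1,
$$\sum_{t\ge t_1}\frac hd\|\nabla f_t\|^2\le\mathcal R_{t_1}\le4 .$$
So for some $j\ge1$, the part of this sum over $I_j\setminus I_{j-1}$ is at most $4\delta^2$. Put $L=L_j$. Applying Cauchy–Schwarz separately on $I_{j-1}$ and $I_j\setminus I_{j-1}$ gives
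$$\sum_{t\in I_j}\frac hd\|\nabla f_t\|\le2\sqrt{L_{j-1}}+2\delta\sqrt L=4\delta\sqrt L.\tag{11}$$

Take $\ell=L$. Lemma 5.3 gives $\Phi_{t_1}\ge-\delta L-\log(1/\gamma)\ge-2\delta L$.

We sum (4) twice. First discard its nonnegative term. By (11), $\Phi_t\ge-K\delta L$ for all $t\in I_j$. Since $L\ge1/\delta$, it follows that $(4-\Phi_t)/\ell\le K\delta$ on $I_j$.

Now keep the nonnegative term, and let $t_*$ be the first time after $I_j$. The regular times in $I_j$ have total weight $\sum h/d\ge L/2$, and $\mathcal R_t\ge\mathcal R_{t_*}$ at each of them. Hence
$$4\ge\Phi_{t_*}\ge\frac L{18}\big(\mathcal R_{t_*}-K\delta\big)-K\delta L .$$
So $\mathcal R_{t_*}\le K\delta$, with $K$ independent of $\delta$. Choose $\delta$ with $K\delta\le\varepsilon$. Since $ht_*\le L_Jd+1$, monotonicity proves (b).

**Part (c).** Apply (a) with accuracy smaller than $(1-\rho/2)^2-\varepsilon$, and use monotonicity, to get the lower bound. Part (b) gives the upper bound. Finally, $d/\eta\ge2d^3m\ge2d^4$. ∎

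**Proof of Proposition 4.1.** Project $C_0$ onto the orthogonal complement of the range of $W_0$. The result is an $(m-d-1)\times d$ Gaussian matrix. By (F1), with high probability its squared singular values are at least $c_1n$, where $c_1=c_1(\xi)>0$.

On that complement, $-D_0$ and $C_0C_0^\top$ have the same quadratic form. So the $d$-th largest eigenvalue of $-D_0$ is at least $c_1n$.

Let $c=\min(1/2,c_1/10)$. Then (6) gives $2hf_0\le c_1n/2$. Since $C_tC_t^\top\succeq-D_t$, Lemma A.1 yields $C_t^\top C_t\succeq(c_1n/2)I$. Therefore
$$\|\nabla f\|^2\ge\|CF\|_F^2\ge c_1nf,\qquad f_{t+1}\le(1-c_1hn/2)f_t .$$
To conclude, note that $hn=\eta\beta_1m\ge\eta m/5$ and $\mathcal R_0=O(d^2m)$. ∎

## C Complete Proof

### C.1 Proof of Lemma 5.1

Lemma A.1 gives $\sum_{t\ge t_1}h\|\nabla f_t\|^2\le4d$, so there are at most $4/h$ irregular times.

At a regular time $f\le2d$, so (7) gives $\sum s_i^3\le5d$. In particular
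$$\|E\|^2,\ \kappa|r|^2\le\|F\|^2\le Kd^{2/3}.$$
By Hölder's inequality, every projection $\Pi$ of rank $k$ satisfies
$$\|\Pi E\|_F^2,\ \|E\Pi\|_F^2\le Kk^{1/3}d^{2/3}.\tag{12}$$

Apply the version of (10) for $V$ to $Y=E$. Since $\|CE\|_F^2\le d$, (9) and (12) give
$$\|(I-V)E\|_F^2\le1/x+K(x+o(1))^{1/3}d .$$
As $x>0$ is arbitrary, the left side is $o(d)$.

For the other side, let $\Pi_r$ project onto $r^\perp$ and take $Y=E^\top\Pi_r$. Then $BY=(\nabla_Cf)\Pi_r$, so $\|BY\|_F^2\le d$. The same argument gives $\|(I-U)Y\|_F^2=o(d)$. Also $\|E^\top-Y\|_F^2\le\|E\|^2=o(d)$.

Thus $\|E-VEU\|_F^2=o(d)$. Since $VEU=-VU$, all the claims follow. ∎

### C.2 Proof of Lemma 5.2

Fix $M\ge1$ and put $t_0=\lceil M/(hd)\rceil$, so that $M/d\le ht_0\le2M/d$. Write $Z_t=(B_t,C_t)$.

**Step 1: a symmetric reference.** Let $Z_t'=(B_t',C_t')$ be gradient descent with step $h$ on $\frac12\|C^\top B\|_F^2$, started from $Z_0$:
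$$B'^+=(I-hC'C'^\top)B',\qquad C'^+=(I-hB'B'^\top)C'.$$
The operator norms of $B'$ and $C'$ do not increase.

Let $U'$ project onto a uniformly chosen $(d-p_+)$-dimensional subspace of $\ker(\Pi_+B'_{t_0})$. With independent randomness, let $V'$ project onto a uniformly chosen $(d-p_-)$-dimensional subspace of $\ker(\Pi_-C'_{t_0})$.

For orthogonal $O_1,O_2$, consider the substitution $(B_0,C_0)\mapsto(B_0O_1,C_0O_2)$. It preserves the initial law, fixes $Q$, and commutes with the reference iteration. It conjugates $U'$ by $O_1$ and $V'$ by $O_2$. Hence, given $Q$, these two projections are independent and uniform.

**Step 2: the label column has little effect.** We claim that
$$\sum_{t<t_0}h\kappa|b_t||r_t|\le KM\sqrt d\log d.\tag{13}$$
Expanding $r^+=C^{+\top}b^+$ gives
$$r^+=\big[(1-h\kappa\,b^\top b^+)I-h\kappa C^\top C\big]r-hEB^\top b^+ .$$
We have $h\kappa\|C\|^2\le0.54$ and $h\kappa|b|^2\le0.13$. So $0.4|b|^2\le b^\top b^+\le|b|^2$, and the matrix in brackets is positive semidefinite. Since $\|EB^\top\|\le Kd^{3/2}$,
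$$|r^+|\le|r|-0.4h\kappa|b|^2|r|+Khd^{3/2}|b|.\tag{14}$$

For any $z>0$, the times $t<t_0$ with $z/2<|b_t|\le z$ form an interval, because $|b_t|$ is nonincreasing. At its start, $|r|\le K\sqrt d\,z$. Summing (14) over this interval and dividing by $z$ shows that it contributes at most $KM\sqrt d$ to (13).

The times with $|b_t|>d^{-2}$ are covered by $O(\log d)$ such intervals. At all other times $\kappa|b||r|\le\kappa\|C\||b|^2\le1$. This proves (13).

**Step 3: comparison up to time $t_0$.** The true update of $Z$ is the reference update plus $h(C,B)-h\kappa(0,br^\top)$. The reference gradient is $Kd$-Lipschitz on the convex set $\|B\|^2,\|C\|^2\le17d$. Therefore
$$\|Z_{t+1}-Z_{t+1}'\|_F\le(1+Khd)\|Z_t-Z_t'\|_F+Khd+h\kappa|b_t||r_t|.$$
By (13), $\|Z_{t_0}-Z_{t_0}'\|_F\le Ke^{KM}\sqrt d\log d=o(d)$.

**Step 4: little motion afterwards.** For $s\le t\le2s$, Cauchy–Schwarz and Lemma A.1 give
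$$\|Z_t-Z_s\|_F\le\sqrt{hs\,d\,\mathcal R_s}\le2\sqrt d\,\max\{(hs)^{-1/2},(hs)^{1/2}\}.$$
Sum this over $s=2^kt_0\le t$ and add Step 3. For large $d$ and $1\le ht\le cd$, we obtain
$$\|Z_t-Z_{t_0}'\|_F^2\le K(1/M+c)\,d^2.\tag{15}$$

**Step 5: from matrices to kernels.** By construction, $\Pi_+B_tU'=\Pi_+(B_t-B_{t_0}')U'$. So (9), (10) and (15) give
$$\|(I-U_t)U'\|_F^2\le K\Big(\frac{1/M+c}x+x+o(1)\Big)d .$$
Moreover,
$$\|U_t-U'\|_F^2=\operatorname{tr}U_t-\operatorname{tr}U'+2\|(I-U_t)U'\|_F^2,$$
and the difference of traces is $o(d)$. The same bounds hold for $V$. Choose $x$ small, and then choose $1/M$ and $c$ small compared with $x\delta$. ∎

### C.3 Proof of Lemma 5.3

Put $\Psi_t=2I-U_t-V_t$ and $\Psi'=2I-U'-V'$. Since $1-\rho/2\le1/2$, the limit in (F2) for $U'V'U'$ has no atom at $1$. By (F3), there is $y=y(\delta,\rho)>0$ such that, with high probability, $\Psi'$ has at most $\delta d/3$ eigenvalues below $2y$. This $y$ does not depend on the accuracy chosen in Lemma 5.2.

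Choose that accuracy so that $\|\Psi_{t_1}-\Psi'\|_F^2\le y^2\delta d/3$. The difference then has at most $\delta d/3$ eigenvalues of modulus above $y$. So $\Psi_{t_1}$ has at most $2\delta d/3$ eigenvalues below $y$.

By (9), at time $t_1$,
$$\Gamma\succeq x\big[\Psi-(U^x-U)-(V^x-V)\big].$$
For small $x\in(0,1)$, the two subtracted projections have total rank at most $\delta d/3$. Take $\gamma=xy$. ∎

### C.4 Proof of Lemma 5.4

Put $\mu=e^{-\ell}$ and $G=(\Gamma+\mu I)^{-1}$. Since $\|\Gamma\|\le34$, we have $\Phi\le\log35<4$. Below, $o(\cdot)$ terms may depend on $\ell$, but the constants $K$ do not.

**Step 1: one-step expansion.** Define
$$X_B=B^\top\nabla_Bf=P^\top E,\qquad X_C=C^\top\nabla_Cf=PE^\top+\kappa rr^\top .$$
Then
$$\Gamma^+-\Gamma=-\frac hd\big(X_B+X_B^\top+X_C+X_C^\top\big)+\frac{h^2}d\big(\nabla_Bf^\top\nabla_Bf+\nabla_Cf^\top\nabla_Cf\big).$$
The last term is positive semidefinite.

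For $ht\ge1$, Lemma A.1 gives $f\le2d$. Hence $\|X_B\|_*,\|X_C\|_*\le Kd$ and $h\|\nabla f\|^2\le4d$, so $\|\Gamma^+-\Gamma\|_F\le Kh$. On matrices $\succeq\mu I$, the Hessian of $\log\det$ has norm at most $\mu^{-2}$. Therefore
$$\Phi^+-\Phi\ge\frac hd\Big[-\frac2d\operatorname{tr}\big(G(X_B+X_C)\big)-K\mu^{-2}h\Big].\tag{16}$$
The bracket is at least $-K\mu^{-2}$. So the at most $4/h$ irregular steps lower $\Phi$ by $O(\mu^{-2}/d)=o(1)$ in total.

**Step 2: splitting the drift.** Now let $t$ be regular, and write $\bar U=I-U$, $\bar V=I-V$. Substituting Lemma 5.1 into $P=I+E$ gives
$$\|X_B+\bar UVU\|_*=o(d),\qquad\|X_C+\bar VUV\|_*=o(d).$$
Let $T=(UV-VU)^\top(UV-VU)\succeq0$. Expanding shows that $T=\bar UVUV+\bar VUVU$. Hence
$$\bar UVU+\bar VUV=T+\bar UVU\bar V+(\bar UVU\bar V)^\top .$$
It follows that
$$-\operatorname{tr}\big(G(X_B+X_C)\big)=\operatorname{tr}(GT)-2\operatorname{tr}(GX_B\bar V)+o(d).\tag{17}$$

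**Step 3: the adverse term.** We have $\|G^{1/2}B^\top\|\le\sqrt d$. Since $X_B=B^\top\nabla_Bf$, Cauchy–Schwarz gives
$$|\operatorname{tr}(GX_B\bar V)|\le\sqrt d\,\|\nabla f\|\,\operatorname{tr}(G\bar V)^{1/2}.$$
Moreover $\Gamma\succeq C^\top\Pi_-C/d$, and $\bar V$ projects onto the range of the latter matrix. Let $k(x)$ count its eigenvalues in $(0,x]$. By Lemma A.2, $k(x)\le d\min\{1,Kx+o(1)\}$. Thus
$$\operatorname{tr}(G\bar V)\le\int_0^\infty\frac{k(x)}{(x+\mu)^2}\,dx\le K\ell d .$$
Consequently
$$|\operatorname{tr}(GX_B\bar V)|\le Kd\sqrt\ell\,\|\nabla f\|.\tag{18}$$

**Step 4: the restoring term.** Put $\Psi=\bar U+\bar V$ and $H=(B^\top\Pi_-B+C^\top\Pi_+C)/d$. Since $B^\top\Pi_+B\preceq17d\,\bar U$ and $C^\top\Pi_-C\preceq17d\,\bar V$,
$$\Gamma\preceq17\Psi+H .$$

We check that $H$ is negligible. Taking the positive part of a symmetric matrix is 1-Lipschitz in Frobenius norm. So (5) and (8) give
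$$\|BB^\top-Q_+\|_F\le\|P\|_F+\|Q_t-Q\|_F\le Kd,$$
where $Q_+$ is the positive part of $Q$. As $\Pi_-Q_+=0$, we get $\operatorname{tr}(B^\top\Pi_-B)\le Kd^{3/2}$. The same argument applies to $C$. Hence $\operatorname{tr}H\le K\sqrt d$.

Let $G'=(17\Psi+\mu I)^{-1}$. Monotonicity and convexity of the matrix inverse give $G\succeq G'-G'HG'$. Monotonicity and concavity of $\log\det$ give the corresponding bound for $\Phi$. Thus
$$\operatorname{tr}(GT)\ge\operatorname{tr}(G'T)-o(d),\qquad\Phi\le\frac1d\log\det(17\Psi+\mu I)+o(1).\tag{19}$$

Let $\nu d$ be the number of eigenvalues of $\Psi$ below $\mu$. All eigenvalues of $\Psi$ lie in $[0,2]$. So the second inequality in (19) gives $\Phi\le4-\nu\ell$, that is,
$$\nu\le(4-\Phi)/\ell.\tag{20}$$

The matrices $U-V$ and $I-\Psi=U+V-I$ anticommute. Their product is $UV-VU$, and their squares sum to $I$. It follows that
$$T=(I-\Psi)^2\,\Psi\,(2I-\Psi).$$
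Each eigenvalue $\psi\in[\mu,1]$ of $\Psi$ therefore contributes
$$\frac{(1-\psi)^2\psi(2-\psi)}{17\psi+\mu}\ge\frac{(1-\psi)^2}{18}$$
to $\operatorname{tr}(G'T)$. The other eigenvalues contribute nonnegative amounts.

By (F3), $\sum_{\psi\le1}(1-\psi)^2=\|VU\|_F^2$, and the eigenvalues below $\mu$ account for at most $\nu d$ of this sum. Lemma 5.1, (19) and (20) now give
$$\frac1d\operatorname{tr}(GT)\ge\frac1{18}\Big(\mathcal R-\frac{4-\Phi}\ell\Big)_+-o(1).\tag{21}$$
Substituting (17), (18) and (21) into (16) proves (4). ∎
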